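# Coupled Decompositions in Multilinear Rank-$(L_{r,n},L_{r,n},1)$ Terms: An Algebraic Algorithm for Unequal Ranks and a Common Factor without Full Column Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sørensen, Domanov, and De Lathauwer computed coupled decompositions in $R$ multilinear rank-$(L,L,1)$ terms by simultaneous diagonalization. They assumed one rank $L$ for all terms, full column rank of the common factor $\mathbf C$, and full column rank of a matrix $\mathbf E$ built from minors of the other factors. We allow unequal ranks and any $\mathbf C$ with k-rank $k\ge2$. We use minors of an order $m$ that exceeds the sum of any $R-k+1$ ranks within a tensor. Suppose that the corresponding matrix $\mathbf E$ has full column rank and, if $k<R$, that small groups of terms have independent factors. Then the decomposition is unique and follows from linear systems and one eigenvalue decomposition. For exact data and fixed $m$ the cost is polynomial. For $I\times J\times K$ tensors with $I,J\ge 2m-1$, the conditions hold for generic factors if $R\le (I-2m+2)(J-2m+2)/m$. For $N$ such tensors with $I,J\ge4m$ and ranks that do not depend on the tensor, they hold generically if $R\le N^{1/m}IJ/(44m)$ and fail if $R>3N^{1/m}IJ/m$. Finally, when $\mathbf C$ has full column rank and the ranks are independent of the tensor and smaller than its first two dimensions, we locate the threshold for generic uniqueness to within one term.

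**Key words.** coupled decompositions, block term decomposition, canonical polyadic decomposition, compound matrix, simultaneous diagonalization, generic uniqueness

**AMS subject classifications.** 15A69, 15A23, 15A75

## 1. Introduction

Data sets that share one mode can be analyzed jointly by writing $N$ tensors as sums of $R$ terms with a common factor matrix $\mathbf C$. In the coupled block term decomposition (BTD), the $r$th term of the $n$th tensor is the outer product of a matrix of rank at most $L_{r,n}$ and the $r$th column of $\mathbf C$. The coupled canonical polyadic decomposition (CPD) is the case $L_{r,n}=1$. Applications and uniqueness theory are discussed in [16].

Iterative methods such as that of [13] accommodate unequal ranks, but the analysis there is local. Algebraic methods are guaranteed to find an exact decomposition under explicit conditions. Extending [3], Sørensen, Domanov, and De Lathauwer [17, subsection 5.2.3] reduced the coupled BTD to simultaneous diagonalization (SD). Their result has two restrictions. Every term must have the same maximal rank $L$, and $\mathbf C$ must have full column rank.

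These restrictions have been lifted only in other regimes. For a single $I\times J\times K$ tensor with generic factors and unequal ranks $L_r$, the algebraic algorithms of Domanov and De Lathauwer, and the earlier ones that they tabulate [6, Table 1.1], all need $\sum_rL_r-\min_rL_r<\max(I,J)$. The algorithms in [4, 9] concern the undercomplete case. For a single CPD, the full column rank of $\mathbf C$ was dispensed with in [5], and its extension to coupled CPD is indicated in [17, section 7]. Other recent CPD algorithms [10, 15] reach values of $R$ that are linear in the dimensions.

It is also not obvious for which $R$ the condition of [17] holds. In [6, Table 1.1] it is listed as subject to case-by-case verification. For one tensor, equal ranks and $K\ge R$, Johnston, Lovitz, and Vijayaraghavan [7, Corollary 4] proved generic success of the minor-based method in a range contained in $R\le IJ/((L+1)!)^2$. For $L=1$, Dastidar, Weicht, and Wein [2] reached $(I-1)(J-2)/2$.

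In this paper we remove the first restriction and relax the second to k-rank at least two (Theorem 3.1). The hypothesis is again that a matrix of minors has full column rank. The order $m$ of the minors grows with the ranks and with $R-k(\mathbf C)$, and an independence condition is added when $k(\mathbf C)<R$. The SD theorems of [17] and the compound matrix condition of [5] are special cases.

We then prove that the hypotheses hold for generic factors in an explicit range (Theorem 4.4). For instance, take one tensor, $\mathbf C$ of full column rank, arbitrary ranks $1\le L_r\le L$ with maximum $L$, and $I,J>2L$. The range is then
$$R\le\frac{(I-2L)(J-2L)}{L+1}.$$
For a single CPD this does not improve on [2]. The gain concerns higher or unequal ranks, coupled tensors, and $K<R$. All results are for exact complex data, and the cost is exponential in $m$.

The new step is to compute the polynomial vector fields that preserve the ideal of the minors, rather than the zeros of the minors. These fields do not depend on the ranks. Infinitesimal symmetries were used to recover hidden coordinates of polynomials by Kayal [8]. The fields that arise here are the familiar logarithmic derivations of a generic hyperplane arrangement [14]. We also use the interpolation basis of Chung and Yao [1], whose nodes underlie the algorithm in [5].

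Section 2 defines the decomposition and the matrix of minors. Section 3 contains the algorithm and the uniqueness proof. Generic factors are treated in section 4, and section 5 concludes.

### 1.1. Notation

We write $[R]=\{1,\dots,R\}$. The symbols $\circ$, $\otimes$, and $\wedge$ denote outer, Kronecker, and exterior products. The rank of $\mathbf A$ is $r(\mathbf A)$. Its k-rank $k(\mathbf A)$ is the largest $k$ for which any $k$ columns are independent. The compound matrix $\mathcal C_m(\mathbf A)$ collects the $m\times m$ minors of $\mathbf A$. For an ordered index set $\Gamma$, $\mathbf a_\Gamma$ is the exterior product of the vectors $\mathbf a_\gamma$, $\gamma\in\Gamma$.

For a vector $\alpha$ of nonnegative integers, $|\alpha|=\sum_r\alpha_r$ and $\mathbf y^\alpha=\prod_ry_r^{\alpha_r}$. The $r$th unit vector is $\mathbf 1_r$. The space of homogeneous polynomials of degree $j$ in $\mathbf x\in\mathbb C^K$ is $\mathcal P_j$. A property is *generic* if it holds outside a proper algebraic subset.

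## 2. Coupled BTD

Fix integers $L_{r,n}\ge1$. We consider tensors $\mathcal X^{(n)}\in\mathbb C^{I_n\times J_n\times K}$, $n\in[N]$, of the form
$$
\mathcal X^{(n)}=\sum_{r=1}^R\mathbf H^{(r,n)}\circ\mathbf c_r,\qquad \mathbf H^{(r,n)}=\mathbf A^{(r,n)}\mathbf B^{(r,n)T},\tag{2.1}
$$
where $\mathbf A^{(r,n)}\in\mathbb C^{I_n\times L_{r,n}}$, $\mathbf B^{(r,n)}\in\mathbb C^{J_n\times L_{r,n}}$, and $\mathbf C=[\mathbf c_1,\dots,\mathbf c_R]$. The $L_{r,n}$ are upper bounds on the ranks.

The decomposition is *unique* if every decomposition of the form (2.1), with the same bounds, has the same coupled terms $(\mathbf H^{(r,n)}\circ\mathbf c_r)_{n\in[N]}$ up to their order. A competing decomposition may contain zero terms, so decompositions with fewer terms are included.

For $S\subseteq[R]$, let $\mathbf A^{(S,n)}$ and $\mathbf B^{(S,n)}$ be the concatenations of the blocks with $r\in S$.

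### 2.1. Matrix representations

Let column $r$ of $\mathbf F$ stack the vectorized matrices $\mathbf H^{(r,n)}$, $n\in[N]$. The stacked unfoldings of the tensors are then
$$\mathbf X=\mathbf F\mathbf C^T.\tag{2.2}$$
Put $\ell_r(\mathbf x)=\mathbf c_r^T\mathbf x$. The combination of the frontal slices of $\mathcal X^{(n)}$ with coefficients $\mathbf x$ is
$$\mathbf X^{(n)}(\mathbf x)=\sum_{r=1}^R\ell_r(\mathbf x)\,\mathbf H^{(r,n)}.\tag{2.3}$$

Fix an order $m$, and define
$$
\Omega_n=\{\alpha:\ |\alpha|=m,\ 0\le\alpha_r\le L_{r,n}\text{ for all }r\},\qquad \Omega=\Omega_1\cup\dots\cup\Omega_N .
$$
By the Binet–Cauchy formula,
$$
\operatorname{Vec}\,\mathcal C_m\Big(\sum_ry_r\mathbf H^{(r,n)}\Big)=\sum_{\alpha\in\Omega_n}\mathbf y^\alpha\,\mathbf e^{(n)}_\alpha,\qquad 
\mathbf e^{(n)}_\alpha=\sum_\Gamma\mathbf a_\Gamma\otimes\mathbf b_\Gamma .\tag{2.4}
$$
Here the vectors are columns of $\mathbf A^{([R],n)}$ and $\mathbf B^{([R],n)}$, and $\Gamma$ runs over the index sets that take $\alpha_r$ columns from block $r$ for every $r$. Set $\mathbf e^{(n)}_\alpha=\mathbf 0$ for $\alpha\notin\Omega_n$. Let $\mathbf E_m$ be the matrix whose column $\alpha\in\Omega$ stacks $\mathbf e^{(1)}_\alpha,\dots,\mathbf e^{(N)}_\alpha$.

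We call $S\subseteq[R]$ *light* if $\sum_{r\in S}L_{r,n}<m$ for every $n$. Equivalently, $S$ contains the support of no $\alpha\in\Omega$. Since $L_{r,n}\ge1$, we have the exchange property
$$
\alpha\in\Omega,\quad\alpha_s=0,\quad\alpha_t\ge1\quad\Longrightarrow\quad\alpha-\mathbf 1_t+\mathbf 1_s\in\Omega .\tag{2.5}
$$

## 3. SD method for coupled BTD with unequal ranks

The main result is the following.

**Theorem 3.1.** *Consider (2.1) with $k:=k(\mathbf C)\ge2$, and put $d=R-k$. Let $m$ be such that*
$$\text{every set of }d+1\text{ indices is light, and }[R]\text{ is not light}.\tag{3.1}$$
*Assume that*
$$\mathbf E_m\text{ has full column rank}.\tag{3.2}$$
*If $d\ge1$, assume also that, for every $n$,*
$$\mathbf A^{(S,n)},\ \mathbf B^{(S,n)}\text{ have full column rank whenever }S\text{ is light or }\operatorname{card}(S)=d+2.\tag{3.3}$$
*Then the decomposition is unique. Algorithm 1 computes it, with probability one, from the tensors and the integers $R$, $k$, $m$.*

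Condition (3.1) is always met by
$$m=1+\max_n\ \max_{\operatorname{card}(S)=d+1}\ \sum_{r\in S}L_{r,n}.$$
If $\mathbf C$ has full column rank, this is $m=1+\max_{r,n}L_{r,n}$, and $R=k=r(\mathbf X)$ by Lemma 3.2 below. If moreover all $L_{r,n}=L$, then $\mathbf E_m$ is the matrix $\mathbf E$ of [17], and we recover the results under conditions (4.14), (5.20), and (5.26) of that paper. For $N=1$ and all ranks equal to one, we have $m=R-k+2$ and (3.2) implies (3.3). This is the setting of [5].

A small example shows the difficulty caused by unequal ranks. Let $N=1$, $R=K=m=3$, and $(L_1,L_2,L_3)=(1,1,2)$. Under (3.2) the minors span $\ell_1\ell_2\ell_3$, $\ell_1\ell_3^2$, and $\ell_2\ell_3^2$. They vanish on the whole plane $\ell_3=0$, so their zeros do not separate the first two terms. However, the only linear vector fields that preserve this span are diagonal in the coordinates $\ell_1,\ell_2,\ell_3$.

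### 3.1. Auxiliary results

The hypotheses of Theorem 3.1 are in force throughout this section. Let $\mathcal M\subseteq\mathcal P_m$ be the span of all $m\times m$ minors of all the matrices $\mathbf X^{(n)}(\mathbf x)$. This space can be computed from the data. Write $\ell^\alpha=\prod_r\ell_r^{\alpha_r}$.

**Lemma 3.2.** *We have $\mathcal M=\operatorname{span}\{\ell^\alpha:\alpha\in\Omega\}$, and $\mathbf F$ has full column rank.*

*Proof.* By (2.4), the vector of all minors equals $\mathbf E_m(\ell^\alpha)_{\alpha\in\Omega}$. Since $\mathbf E_m$ has a left inverse, the first claim follows.

Suppose that $\mathbf F\mathbf w=\mathbf 0$. The left side of (2.4) is then unchanged when $\mathbf y$ is replaced by $\mathbf y+t\mathbf w$. By (3.2), so is each $\mathbf y^\alpha$ with $\alpha\in\Omega$. Differentiation in $t$ gives $\sum_r\alpha_rw_r\mathbf y^{\alpha-\mathbf 1_r}=0$, so $w_r=0$ whenever $\alpha_r\ge1$. By (3.1), $\Omega$ is nonempty, and by (2.5) every $r$ occurs in some $\alpha\in\Omega$. Hence $\mathbf w=\mathbf 0$. ∎

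**Reduction of the third mode.** Replace the frontal slices by $k$ generic linear combinations, the same for all tensors. This replaces $\mathbf C$ by $\mathbf{GC}\in\mathbb C^{k\times R}$, which has k-rank $k$, and leaves $\mathbf F$ unchanged.

Suppose the theorem holds for the reduced tensors. Then $\mathbf F$ can be computed up to the order and scale of its columns, and $\mathbf C$ follows from (2.2). Any competing decomposition of the original tensors reduces to one of the new tensors. It therefore has the same $\mathbf F$, up to order and scale, and by Lemma 3.2 the same terms. From now on we may assume
$$K=k(\mathbf C)=R-d.$$

For each $S\subseteq[R]$ with $\operatorname{card}(S)=d+1$, let $\mathbf v_S$ span the common kernel of the $K-1$ independent forms $\ell_r$, $r\notin S$. Put
$$q_S=\prod_{r\in S}\ell_r\in\mathcal P_{d+1}.$$
Any $K$ of the forms are independent, so
$$\ell_r(\mathbf v_S)\ne0\iff r\in S.\tag{3.4}$$
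In particular, no two of the $\mathbf v_S$ are proportional. Their number is $T:=\binom R{d+1}$.

**Lemma 3.3.**

(i) *The $q_S$ form a basis of $\mathcal P_{d+1}$, and every $f\in\mathcal P_{d+1}$ satisfies $f=\sum_Sf(\mathbf v_S)\,q_S/q_S(\mathbf v_S)$.*

(ii) *Let $S\neq S'$. If $S\setminus S'=\{r\}$, then $\nabla q_S(\mathbf v_{S'})$ is a nonzero multiple of $\mathbf c_r$. Otherwise it is zero. Every $r\in[R]$ arises in this way.*

*Proof.* By (3.4), $q_S(\mathbf v_{S'})\ne0$ exactly when $S=S'$. Since $\dim\mathcal P_{d+1}=\binom{K+d}{d+1}=T$, this proves (i). For (ii), apply (3.4) to
$$\nabla q_S=\sum_{r\in S}\mathbf c_r\prod_{t\in S\setminus\{r\}}\ell_t .$$
Every $r$ arises because $R\ge d+2$. ∎

Let $\mathcal P_d\mathcal M$ be the span of the products of an element of $\mathcal P_d$ and an element of $\mathcal M$. We define a space of polynomial vector fields by
$$
\mathcal D=\big\{\boldsymbol\theta\in(\mathcal P_{d+1})^K:\ \boldsymbol\theta^T\nabla f\in\mathcal P_d\mathcal M\ \text{ for all }f\in\mathcal M\big\}.\tag{3.5}
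$$
Given $\mathcal M$, these are linear conditions on the coefficients of $\boldsymbol\theta$.

**Proposition 3.4.** *The $T$ fields $q_S\mathbf v_S$ form a basis of $\mathcal D$.*

*Proof.* The fields are independent by Lemma 3.3. For every $\boldsymbol\theta$,
$$
\boldsymbol\theta^T\nabla\ell^\alpha=\sum_{r}\alpha_r\,(\mathbf c_r^T\boldsymbol\theta)\,\ell^{\alpha-\mathbf 1_r}.\tag{3.6}
$$
Let $\boldsymbol\theta=q_S\mathbf v_S$. Then $\mathbf c_r^T\boldsymbol\theta=\ell_r(\mathbf v_S)q_S$ is zero for $r\notin S$ and divisible by $\ell_r$ for $r\in S$. Thus (3.6) lies in $\mathcal P_d\,\ell^\alpha$, and Lemma 3.2 gives $\boldsymbol\theta\in\mathcal D$.

Conversely, let $\boldsymbol\theta\in\mathcal D$. Fix $S$, write $\mathbf v=\mathbf v_S$, and put
$$j=\min_{\alpha\in\Omega}\ \sum_{r\notin S}\alpha_r .$$
Since $S$ is light, $j\ge1$. By Lemma 3.2, every element of $\mathcal P_d\mathcal M$ vanishes at $\mathbf v$ to order at least $j$.

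Fix $s\notin S$. By (2.5), we can choose a minimizer $\alpha$ with $\alpha_s\ge1$: if necessary, move one unit to $s$ from another index outside $S$. Evaluate (3.6) at $\mathbf v+\mathbf h$. The summands with $r\in S$ have order at least $j$ in $\mathbf h$. The homogeneous part of degree $j-1$ is therefore
$$
\prod_{t\in S}\ell_t(\mathbf v)^{\alpha_t}\ \sum_{r\notin S,\ \alpha_r\ge1}\alpha_r\,\mathbf c_r^T\boldsymbol\theta(\mathbf v)\ \prod_{t\notin S}\ell_t(\mathbf h)^{\alpha_t-\delta_{rt}},
$$
and it must vanish. The first product is nonzero by (3.4). The forms $\ell_t$, $t\notin S$, are independent, so distinct monomials in them are independent. Hence $\mathbf c_s^T\boldsymbol\theta(\mathbf v)=0$.

This holds for every $s\notin S$, so $\boldsymbol\theta(\mathbf v_S)$ is a multiple of $\mathbf v_S$. Applying Lemma 3.3(i) to each coordinate of $\boldsymbol\theta$ shows that $\boldsymbol\theta$ is a combination of the fields $q_S\mathbf v_S$. ∎

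### 3.2. SD procedure

**Computation of $\mathbf C$.** Let $\boldsymbol\theta_1,\dots,\boldsymbol\theta_T$ be any basis of $\mathcal D$. By Proposition 3.4, $\boldsymbol\theta_t=\sum_Sw_{tS}\,q_S\mathbf v_S$ for a nonsingular matrix $\mathbf W=(w_{tS})$. For $\mathbf u\in\mathbb C^K$, let $\mathbf M(\mathbf u)$ be the $T\times T$ matrix whose column $t$ holds the coefficients of the polynomial $\mathbf u^T\boldsymbol\theta_t$. Then
$$
\mathbf M(\mathbf u)=\mathbf Q\,\operatorname{Diag}\big((\mathbf u^T\mathbf v_S)_S\big)\,\mathbf W^T,\tag{3.7}
$$
where the columns of the nonsingular matrix $\mathbf Q$ hold the coefficients of the $q_S$.

This is a classical SD problem [12]. For generic $\mathbf u,\mathbf u'$, the matrix $\mathbf M(\mathbf u)\mathbf M(\mathbf u')^{-1}$ has the distinct eigenvalues $\mathbf u^T\mathbf v_S/\mathbf u'^T\mathbf v_S$. Its eigenvectors give the $q_S$ up to scale. Expanding the $\boldsymbol\theta_t$ in this basis gives the $\mathbf v_S$ up to scale. Lemma 3.3(ii) then yields the columns of $\mathbf C$, and (3.4) identifies the set $S$ that belongs to each $\mathbf v_S$.

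**Computation of the matrices $\mathbf H^{(r,n)}$.** By (2.3) and (3.4),
$$
\mathbf X^{(n)}(\mathbf v_S)=\sum_{r\in S}\ell_r(\mathbf v_S)\,\mathbf H^{(r,n)},\tag{3.8}
$$
with nonzero coefficients. If $d=0$, this gives $\mathbf H^{(r,n)}$ at once.

Let $d\ge1$, fix $n$, and put $U_r=\operatorname{range}(\mathbf A^{(r,n)})$. By (3.3), the range of (3.8) is the direct sum of the $U_r$, $r\in S$. Choose a set $S^+\ni r$ with $d+2$ elements. The spaces indexed by $S^+$ are independent, so
$$
U_r=\bigcap_{t\in S^+\setminus\{r\}}\operatorname{range}\,\mathbf X^{(n)}(\mathbf v_{S^+\setminus\{t\}}).\tag{3.9}
$$
Once the $U_r$ are known, splitting the columns of (3.8) along the direct sum gives each $\mathbf H^{(r,n)}$.

---

**Algorithm 1.** SD procedure for the coupled BTD under the hypotheses of Theorem 3.1.

**Input:** $\mathcal X^{(1)},\dots,\mathcal X^{(N)}$ and the integers $R$, $k$, $m$.

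*Step 1: Find the vector fields.*
- Replace the frontal slices by $k$ random Gaussian combinations, and set $d=R-k$.
- Compute a basis of the span $\mathcal M$ of the $m\times m$ minors.
- Solve the linear system (3.5) for a basis of $\mathcal D$.

*Step 2: Find the reduced common factor.*
- Diagonalize $\mathbf M(\mathbf u)\mathbf M(\mathbf u')^{-1}$ for random Gaussian $\mathbf u,\mathbf u'$ to obtain the $q_S$ and $\mathbf v_S$.
- Collect the $R$ distinct directions among the nonzero vectors $\nabla q_S(\mathbf v_{S'})$, $S\ne S'$.

*Step 3: Find the terms.*
- Obtain the $\mathbf H^{(r,n)}$ from (3.8), using (3.9) if $d\ge1$.
- Solve (2.2) for $\mathbf C$, using the original tensors.

**Output:** $\{\mathbf H^{(r,n)}\}$ and $\mathbf C$.

---

The space $\mathcal M$ is the row space of a matrix with $\sum_n\binom{I_n}m\binom{J_n}m$ rows and $\binom{k+m-1}m$ columns. The system (3.5) has $kT$ unknowns and at most $\dim\mathcal P_m\cdot\dim\mathcal P_{m+d}$ equations. The eigenvalue problem has size $T$. Since (3.1) forces $d\le m-2$, all sizes are polynomial in the size of the data when $m$ is fixed.

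### 3.3. Uniqueness

Consider a competing decomposition, whose quantities we mark with hats. By Lemma 3.2, $r(\mathbf X)=K$, so $\widehat{\mathbf C}$ has rank $K$.

**The case $d=0$.** We argue as in [17]. The matrix $\widehat{\mathbf C}$ is nonsingular. By Lemma 3.2, $\dim\mathcal M=\operatorname{card}(\Omega)$. The vector of minors also equals $\widehat{\mathbf E}_m(\hat\ell^\alpha)_{\alpha\in\Omega}$, so $\widehat{\mathbf E}_m$ has full column rank. Thus subsection 3.2 applies to both decompositions. The space $\mathcal D$ depends only on the data and determines the terms, so the two decompositions coincide.

**The case $d\ge1$: the common factor.** We follow the proof of Kruskal's permutation lemma [11], with weights. For a subspace $Y\subseteq\mathbb C^K$, define
$$
\omega(Y)=\sum_{r:\ \ell_r|_Y\ne0}L_{r,1},\qquad \hat\omega(Y)=\sum_{r:\ \hat\ell_r|_Y\ne0}L_{r,1}.
$$
Call $Y$ a *flat* if it is an intersection of kernels of forms $\hat\ell_r$, including $Y=\mathbb C^K$. We show by induction on $\dim Y$ that $\omega(Y)\le\hat\omega(Y)$ for every nonzero flat.

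Let $Y=\operatorname{span}(\mathbf x)$. At most $d+1$ forms $\hat\ell_r$ are nonzero at $\mathbf x$, so by (3.1) all the matrices $\mathbf X^{(n)}(\mathbf x)$ have rank less than $m$. By Lemma 3.2, $\ell^\alpha(\mathbf x)=0$ for every $\alpha\in\Omega$. Hence $\{r:\ell_r(\mathbf x)\ne0\}$ is light, and (3.3) gives
$$\omega(Y)=r\big(\mathbf X^{(1)}(\mathbf x)\big)\le\hat\omega(Y).$$

Now let $\dim Y\ge2$, and let $Y_1,\dots,Y_p$ be the distinct hyperplanes of $Y$ of the form $Y\cap\ker\hat\ell_r$. Since $\widehat{\mathbf C}$ has rank $K$, we have $p\ge2$. A form $\hat\ell_r$ that is nonzero on $Y$ vanishes on exactly one $Y_i$. A form $\ell_r$ that is nonzero on $Y$ vanishes on at most one. Therefore
$$
(p-1)\,\omega(Y)\le\sum_i\omega(Y_i)\le\sum_i\hat\omega(Y_i)=(p-1)\,\hat\omega(Y),\tag{3.10}
$$
which completes the induction.

For $Y=\mathbb C^K$ we have $\omega(Y)=\sum_rL_{r,1}\ge\hat\omega(Y)$, so equality holds throughout (3.10). Hence every $\ell_r$ vanishes on some $Y_i$; that is, every $\mathbf c_r$ is proportional to a column of $\widehat{\mathbf C}$. No two of the $\mathbf c_r$ are proportional. After reordering and rescaling, we may take $\widehat{\mathbf C}=\mathbf C$.

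**The case $d\ge1$: the remaining factors.** Fix $n$. Whatever reordering was used, $\sum_rr(\widehat{\mathbf H}^{(r,n)})\le\sum_rL_{r,n}$. For every set $S$ with $d+1$ elements, (3.8) and (3.3) give
$$
\sum_{r\in S}L_{r,n}=r\big(\mathbf X^{(n)}(\mathbf v_S)\big)\le\sum_{r\in S}r\big(\widehat{\mathbf H}^{(r,n)}\big).
$$
Summing over $S$ shows that each of these inequalities is an equality. Thus the range of $\mathbf X^{(n)}(\mathbf v_S)$ is the sum of the ranges of the $\widehat{\mathbf H}^{(r,n)}$, $r\in S$. By (3.9), $\operatorname{range}(\widehat{\mathbf H}^{(r,n)})\subseteq U_r$. The splitting of (3.8) along the direct sum is unique, so $\widehat{\mathbf H}^{(r,n)}=\mathbf H^{(r,n)}$. This completes the proof of Theorem 3.1. ∎

## 4. Generic factor matrices

In this section the entries of all $\mathbf A^{(r,n)}$ and $\mathbf B^{(r,n)}$ are generic, while $\mathbf C$ is fixed. To prove that a matrix with polynomial entries generically has full column rank, it suffices to find one parameter value at which it does.

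### 4.1. Auxiliary results

The first lemma concerns rank-one terms. Its proof uses a Koszul flattening, a tool applied to CPD in [10]. A bound of the same order for $t=2$ is proved in [2].

**Lemma 4.1.** *Let $1\le t\le I$ and $R\le(I-t+1)\lfloor J/t\rfloor$. For generic $\mathbf a_1,\dots,\mathbf a_R\in\mathbb C^I$ and $\mathbf b_1,\dots,\mathbf b_R\in\mathbb C^J$, the vectors $\mathbf a_S\otimes\mathbf b_S$ with $\operatorname{card}(S)=t$ are independent.*

*Proof.* We first show that the subspaces
$$V_r=\big(\mathbf a_r\wedge\Lambda^{t-1}\mathbb C^I\big)\otimes\mathbf b_r\subseteq\Lambda^t\mathbb C^I\otimes\mathbb C^J$$
are generically independent. Their dimensions are constant for nonzero $\mathbf a_r,\mathbf b_r$, so one example suffices. Split $[R]$ into $I$ classes of size at most $\lfloor J/t\rfloor$. Let $\mathbf a_r$ be the $i$th unit vector for $r$ in class $i$, and take the $\mathbf b_r$ in general position. Then $V_r$ is spanned by the products of $\mathbf b_r$ with those coordinate vectors of $\Lambda^t\mathbb C^I$ whose index set contains the class of $r$. A given coordinate vector occurs with at most $t\lfloor J/t\rfloor\le J$ of the $\mathbf b_r$, and these are independent.

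For $t=1$ this proves the lemma. Let $t\ge2$, and suppose that $\sum_S\gamma_S\,\mathbf a_S\otimes\mathbf b_S=\mathbf 0$. Apply the linear map $\Lambda^t\mathbb C^J\to\mathbb C^J\otimes\Lambda^{t-1}\mathbb C^J$ that sends $\mathbf b_S$ to $\sum_{r\in S}\pm\,\mathbf b_r\otimes\mathbf b_{S\setminus\{r\}}$. The signs are those in $\mathbf a_S=\pm\,\mathbf a_r\wedge\mathbf a_{S\setminus\{r\}}$. By independence of the $V_r$, for each $r$,
$$
\sum_{S\ni r}\gamma_S\,(\mathbf a_r\wedge\mathbf a_{S\setminus\{r\}})\otimes\mathbf b_{S\setminus\{r\}}=\mathbf 0 .
$$
This is a relation of order $t-1$ for the vectors $\mathbf b_s$ and the images of the $\mathbf a_s$, $s\ne r$, in $\mathbb C^I/\operatorname{span}(\mathbf a_r)$. These vectors are generic, and $R-1\le(I-t+1)\lfloor J/(t-1)\rfloor$. By induction, $\gamma_S=0$ for all $S\ni r$. ∎

**Lemma 4.2.** *Let $t\ge1$, $j\ge0$, and $\dim V\ge t+j-1$. For generic $\mathbf a_{r,l}\in V$, $r\in[t]$, $l\in[j]$, the vectors*
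$$\bigwedge_{r=1}^t\ \bigwedge_{l=1}^{\beta_r}\mathbf a_{r,l},\qquad|\beta|=j,$$
*are independent.*

*Proof.* If $t=1$ or $j=0$, there is one vector, and it is nonzero. Otherwise write $V=\operatorname{span}(\mathbf g)\oplus V_0$. Take $\mathbf a_{t,1}=\mathbf g$, and take all other vectors generic in $V_0$. The products with $\beta_t=0$ lie in $\Lambda^jV_0$ and are independent by the case $(t-1,j)$. Those with $\beta_t\ge1$ lie in the complementary space $\mathbf g\wedge\Lambda^{j-1}V_0$ and are independent by the case $(t,j-1)$. ∎

For $m\ge2$ and $I,J\ge2m-1$, put
$$R_0=\left\lfloor\frac{(I-2m+2)(J-2m+2)}{m}\right\rfloor.$$

**Lemma 4.3.** *Consider one tensor with first dimensions $I,J\ge2m-1$, arbitrary ranks $L_r\ge1$, and $R\le R_0$. Then the vectors $\mathbf e_\alpha$, $\alpha\in\Omega$, are generically independent.*

*Proof.* Denote the columns of block $r$ by $\mathbf a_{r,l}$ and $\mathbf b_{r,l}$. Replace $\mathbf a_{r,l}$ by $\varepsilon^l\mathbf a_{r,l}$. By (2.4),
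$$
\mathbf e_\alpha=\varepsilon^{\sum_r\alpha_r(\alpha_r+1)/2}\big(\mathbf z_\alpha+O(\varepsilon)\big),\qquad
\mathbf z_\alpha=\Big(\bigwedge_r\bigwedge_{l\le\alpha_r}\mathbf a_{r,l}\Big)\otimes\Big(\bigwedge_r\bigwedge_{l\le\alpha_r}\mathbf b_{r,l}\Big).
$$
It suffices to make the $\mathbf z_\alpha$ independent.

Write $\mathbb C^I=V_0\oplus V_1$ and $\mathbb C^J=W_0\oplus W_1$, with $\dim V_1=\dim W_1=m-1$. Choose $\mathbf a_{r,1}\in V_0$ and $\mathbf b_{r,1}\in W_0$ generically. For $l\ge2$, choose $\mathbf a_{r,l}\in V_1$ and $\mathbf b_{r,l}\in W_1$ generically. If $\alpha$ has support $S$ of size $t$, then $\mathbf z_\alpha$ corresponds to
$$
(\mathbf a_S\otimes\mathbf b_S)\otimes(\mathbf a'_\alpha\otimes\mathbf b'_\alpha)\in(\Lambda^tV_0\otimes\Lambda^tW_0)\otimes(\Lambda^{m-t}V_1\otimes\Lambda^{m-t}W_1).
$$
Here $\mathbf a_S,\mathbf b_S$ are formed from the columns with $l=1$, and $\mathbf a'_\alpha,\mathbf b'_\alpha$ from those with $2\le l\le\alpha_r$.

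Different values of $t$ give different direct summands. For fixed $t\le m$, the vectors $\mathbf a_S\otimes\mathbf b_S$ are independent by Lemma 4.1, because
$$
R_0\le(I-2m+2)\Big\lfloor\frac{J-m+1}m\Big\rfloor\le(\dim V_0-t+1)\Big\lfloor\frac{\dim W_0}t\Big\rfloor .
$$
For fixed $S$, the $\mathbf a'_\alpha$ are independent by Lemma 4.2 with $j=m-t$. The $\mathbf b'_\alpha$ are nonzero since $m-t\le\dim W_1$. Hence the $\mathbf z_\alpha$ are independent. ∎

### 4.2. Range of the SD method

**Theorem 4.4.** *Let $k(\mathbf C)\ge2$, and let $m$ satisfy (3.1). Suppose that $I_n\ge I\ge2m-1$ and $J_n\ge J\ge2m-1$ for all $n$. Then (3.2) and (3.3) hold generically in each of the following cases:*

(a) *the ranks $L_{r,n}\ge1$ are arbitrary and $R\le R_0$;*

(b) *$L_{r,n}=L_r$ does not depend on $n$, and $R\le g\lfloor R_0/m\rfloor$ for an integer $g\ge m$ with $\binom gm\le N$.*

*In these cases the decomposition is generically unique and is computed by Algorithm 1.*

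*Proof.* A set with $d+2$ elements is a union of two light sets. The matrices in (3.3) therefore have at most $2m-2$ columns, and (3.3) holds generically.

Suppose that $\mathbf E_m\boldsymbol\gamma=\mathbf 0$. In case (a), Lemma 4.3 applied to tensor $n$ gives $\gamma_\alpha=0$ for all $\alpha\in\Omega_n$. Hence $\boldsymbol\gamma=\mathbf 0$.

In case (b), split $[R]$ into $g$ groups of size at most $\lfloor R_0/m\rfloor$. Assign a separate tensor to each choice of $m$ groups. In that tensor, take generic factors for the at most $R_0$ terms of the chosen groups, and zero factors for the other terms. Lemma 4.3 gives $\gamma_\alpha=0$ for every $\alpha\in\Omega$ supported in the chosen groups. Every $\alpha$ is supported in at most $m$ groups, so $\boldsymbol\gamma=\mathbf 0$ at this parameter value. ∎

For example, take one $20\times20\times K$ tensor with generic factors and any mixture of ranks one and two. Theorem 4.4 covers $R\le85$ if $K\ge R$, with $m=3$. It covers $R\le28$ if $K=R-1$, with $m\le5$. The algorithms for mixed ranks in [6, Table 1.1] need $R\le20$.

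The next result shows that case (b) describes the range of condition (3.2) up to an absolute constant. With equal ranks and $m=L+1$, it applies to the original condition of [17].

**Corollary 4.5.** *Let $k(\mathbf C)\ge2$ and let $m$ satisfy (3.1). Suppose that $L_{r,n}=L_r$, $I_n=I\ge4m$, and $J_n=J\ge4m$. Conditions (3.2) and (3.3) hold generically if*
$$R\le\frac{N^{1/m}IJ}{44\,m}.$$
*Condition (3.2) fails for all factors if $R>3N^{1/m}IJ/m$.*

*Proof.* Take $g=\max(m,\lfloor mN^{1/m}/e\rfloor)$. Since $\binom gm\le(eg/m)^m$ and $\binom mm=1$, we have $\binom gm\le N$. Moreover,
$$g\ge \frac{mN^{1/m}}{2e},\qquad\Big\lfloor \frac{R_0}m\Big\rfloor\ge\Big\lfloor \frac{IJ}{4m^2}\Big\rfloor\ge \frac{IJ}{8m^2}.$$
As $16e<44$, the first claim follows from Theorem 4.4(b).

For the second claim we may assume $R\ge m$. The set $\Omega$ contains all zero-one vectors with $m$ ones, so (3.2) requires $\binom Rm\le N\binom Im\binom Jm$. This gives $(R-m+1)^m\le N(IJ)^m/m!$. Hence
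$$R\le m-1+\frac{eN^{1/m}IJ}m\le\frac{3N^{1/m}IJ}m.\qquad∎$$

### 4.3. Generic uniqueness

When $\mathbf C$ has full column rank, uniqueness extends beyond the range of Algorithm 1. For one tensor and equal ranks, the sufficient condition below is [6, Theorem 2.16]. We use a tangent space argument of the kind that proves the classical trisecant lemma.

**Theorem 4.6.** *Let $\mathbf C$ have full column rank. Suppose that $L_{r,n}=L_r\ge1$ and that $L:=\max_rL_r<\min(I_n,J_n)$ for all $n$. Put*
$$\Delta=\sum_{n=1}^N(I_n-L)(J_n-L).$$
*The decomposition (2.1) is generically unique if $R\le\Delta$. It is generically not unique if $R\ge\Delta+2$.*

*Proof.* Write $\mathbf H^{(n)}(\mathbf w)=\sum_rw_r\mathbf H^{(r,n)}$. Let $R\le\Delta$. We claim that, for generic factors and all $\mathbf w$,
$$
\max_n\,r\big(\mathbf H^{(n)}(\mathbf w)\big)\ge\min\Big(L+1,\sum_{r:\,w_r\ne0}L_r\Big).\tag{4.1}
$$
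Fix the support $S$ of $\mathbf w$. If $\sum_{r\in S}L_r\le\min(I_n,J_n)$ for some $n$, then the rank in that tensor equals this sum, and (4.1) holds. Otherwise, for every $n$, at least one of $\mathbf A^{(S,n)}$ and $\mathbf B^{(S,n)}$ generically has full row rank.

In the latter case, fix integers $\rho_n\le L$. Consider the variety of pairs (factors, $\mathbf w$) for which $\mathbf w$ has support $S$ and $r(\mathbf H^{(n)}(\mathbf w))=\rho_n$ for all $n$. Suppose that its projection to the factors is dominant. By generic smoothness, there is a smooth point over generic factors at which the differential of the projection is onto.

At this point, let the rows of $\mathbf P_n$ be a basis of the left kernel of $\mathbf H^{(n)}(\mathbf w)$, and let the columns of $\mathbf Q_n$ be a basis of its right kernel. The ranks are constant on the variety, so every tangent vector satisfies
$$
\mathbf P_n\Big(\sum_{r\in S}w_r\big(\dot{\mathbf A}^{(r,n)}\mathbf B^{(r,n)T}+\mathbf A^{(r,n)}\dot{\mathbf B}^{(r,n)T}\big)+\mathbf H^{(n)}(\dot{\mathbf w})\Big)\mathbf Q_n=\mathbf 0 .
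$$
The variations of the factors are arbitrary. By the full row rank, the sum over $r$ can therefore be any matrix, independently for each $n$. Thus the linear map $\dot{\mathbf w}\mapsto(\mathbf P_n\mathbf H^{(n)}(\dot{\mathbf w})\mathbf Q_n)_n$ sends $\mathbb C^S$ onto a space of dimension at least $\Delta$. It also annihilates $\mathbf w$. Hence $R\ge\operatorname{card}(S)>\Delta$, a contradiction. There are finitely many choices of $S$ and $(\rho_n)$, so (4.1) follows.

By (4.1), $\mathbf F$ has full column rank. Hence any competing decomposition has $\widehat{\mathbf F}=\mathbf F\mathbf Z$ for a nonsingular matrix $\mathbf Z=(z_{sr})$. Applying (4.1) to column $r$ of $\mathbf Z$ gives $\sum_{s:\,z_{sr}\ne0}L_s\le L_r$. Sum this over $r$. Every row of $\mathbf Z$ has a nonzero entry, so every row must have exactly one. Thus $\mathbf Z$ is a scaled permutation matrix, and the decomposition is unique.

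Now let $R\ge\Delta+2$, and choose $r$ with $L_r=L$. The tuples of matrices of rank at most $L$ form an irreducible variety of codimension $\Delta$. Hence the set of $\mathbf w$ with $w_r=1$ and $r(\mathbf H^{(n)}(\mathbf w))\le L$ for all $n$ has dimension at least $R-1-\Delta\ge1$ at $\mathbf 1_r$. Choose $\mathbf w\ne\mathbf 1_r$ in this set. Then
$$
\mathcal X^{(n)}=\mathbf H^{(n)}(\mathbf w)\circ\mathbf c_r+\sum_{s\ne r}\mathbf H^{(s,n)}\circ(\mathbf c_s-w_s\mathbf c_r).
$$
This is a different decomposition with the same rank bounds, because $\mathbf C$ has full column rank and the $\mathbf H^{(s,n)}$ are nonzero. ∎

## 5. Conclusion

The SD method for the coupled BTD needs neither equal ranks nor a common factor of full column rank. For $k(\mathbf C)\ge2$ and under conditions (3.1)–(3.3), the vector fields that preserve the ideal of the minors reduce the problem to one eigenvalue decomposition, and the decomposition is unique. For generic factors we proved these conditions in an explicit range. That range is optimal for condition (3.2) up to an absolute constant when the tensors have equal sizes with $I,J\ge4m$ and the ranks do not depend on the tensor.

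The cost is exponential in $m$, so the algorithm is polynomial only when the ranks and $R-k(\mathbf C)$ are bounded. Its range is smaller than the uniqueness range of Theorem 4.6, in which the case $R=\Delta+1$ is left undecided. We have not analyzed noisy data and report no numerical experiments.
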